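# Mixed-integer optimal control problems with switching costs on arbitrary grids: a spectral flow approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Switching cost aware rounding asks for a cheapest discrete-valued control whose integrated deviation from a relaxed control is at most $\theta h$, where $h$ is the mesh size. On equidistant grids this is a shortest path problem of size linear in the number $N$ of intervals. We show that this property fails arbitrarily close to equidistance. For $M$ modes, a layered graph that represents all feasible controls needs $\Omega((N/\log N)^M)$ vertices in the worst case, even if its paths may exceed the deviation bound by a constant factor.

We replace the graph by a linear program that shifts labels by trigonometric interpolation, so that discretization errors do not accumulate. For fixed $M$ and integer costs up to $\bar c$, we obtain a zero-error randomized algorithm for arbitrary grids. It returns a control with at most the optimal cost and with deviation at most $(1+\varepsilon)\theta h$, using $N\varepsilon^{-3M}\operatorname{polylog}(N\bar c/\varepsilon)$ real arithmetic operations in expectation.

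The method has two further consequences in fixed dimension. For Lipschitz dynamics and objectives on a fixed horizon, and with oracle access to the flow, it minimizes the full objective over a tube around a reference trajectory in time nearly linear in $N$, up to errors proportional to a prescribed fraction of the tube radius. It also shows that reachability in bounded vector addition systems, which is PSPACE-complete, is decidable in polynomial time once a fixed relative tolerance is granted on the bounds and the target.

**Keywords** Optimal control · Switching costs · Dynamic programming · Linear programming · Approximation schemes

**Mathematics Subject Classification** 49M25 · 90C11 · 90C39 · 90C05 · 68W25

## 1 Introduction

We study optimal control problems with finitely many control values and a price on switching,

$$
\begin{aligned}
\inf_{y,v}\ & J(y)+C(v)\\
\text{s.t. } & \dot y(t)=f(y(t),v(t)),\quad y(0)=y_0,\\
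& v(t)\in\{v_1,\dots,v_M\}\quad\text{for } t\in[0,T].
\end{aligned}
\tag{MSCP}
$$

The state $y$ takes values in $\mathbb R^{n_Y}$, and $C$ is the switching cost. The decomposition approach [17,19] first solves a continuous relaxation and then rounds the relaxed control on a grid with $N$ intervals and mesh size $h$. Bestehorn, Hansknecht, Kirches and Manns [3] proposed to minimize $C$ in the rounding step, subject to a bound $\theta h$ on the integrated control deviation. In [4] they solved this problem as a shortest path problem in a directed acyclic graph (DAG), whose size is linear in $N$ for fixed $M$ and $\theta$.

Their construction merges two partial controls if they have the same *label*, that is, if they have used each mode equally often. It requires an equidistant grid, as do the matching algorithms of [6]. It extends to intervals that are integer multiples of a common unit [5], with a number of labels that grows as the unit shrinks. On a general grid, and for the state of a differential equation, exact coincidences cannot be expected.

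The classical remedy is to merge labels that are merely close [12]. Every merge commits an error, and the errors add up over $N$ steps. A relative tolerance $\varepsilon$ therefore calls for a resolution of $\varepsilon/N$, and the graph grows to order $N^M$.

Ways around this accumulation are known in other settings: for subset sum [13], for shortest paths with nonnegative resource consumption [1,2], and for integer programs with few or block-structured constraints [8]. Here the labels are vectors, their increments have both signs, and they are constrained after every step. The linear programs of [7] exploit chain structure, but they relax each equation by the tolerance, so errors again accumulate along the chain. We are not aware of an earlier approximation scheme for the rounding problem on arbitrary grids whose exponent of $N$ is independent of $M$.

### 1.1 Contribution

We show that the accumulation is unavoidable for shortest path formulations and that a linear program avoids it.

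1. For $\theta\ge1$, every layered DAG that represents all feasible controls needs $\Omega((N/\log N)^M)$ vertices in the worst case. This holds for almost equidistant grids and any constant factor of slack in $\theta$ (Theorem 4).
2. For fixed $M$ and integer costs, the rounding problem on any grid can be solved in expected time nearly linear in $N$. There is no loss in cost, and the deviation bound grows by the factor $1+\varepsilon$. The running time depends neither on $\theta$ nor on the interval lengths (Theorem 17).
3. For Lipschitz data, fixed $n_Y$ and $T$, and oracle access to the flow, the same method minimizes $J+C$ under state constraints at the grid points over a tube of radius $\varrho$. The errors are of order $\varepsilon\varrho$, and the running time is nearly linear in $N$ and polynomial in $M$ (Theorem 22). For $\varrho=O(h)$, this resolves the problem to any fixed fraction of the mesh size.
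4. On graphs with cycles, the method handles walks of exponential length in polynomial time, for fixed dimension and tolerance (Theorem 19). This applies to bounded vector addition systems (Corollary 20).

Results 2–4 rest on one construction. We keep the flow formulation of the shortest path problem on a coarse grid of labels. The permutation that moves labels along an arc is replaced by an interpolation matrix, which moves trigonometric polynomials exactly and has entries of both signs. A nonnegative solution of the resulting linear program, smoothed once, is a flow for the undiscretized dynamics. A control is then sampled from this flow.

Several ingredients are classical. Linear programs with finitely many test functions are used in approximate dynamic programming [9] and in moment relaxations of optimal control problems [15,18]. Enlarging the constraints and then mollifying is a primal version of Krylov's shaking of the coefficients [14]. Our kernel is of Jackson type, and the choice of a tolerance level in Sect. 4.1 resembles region growing [16]. To solve the linear programs in nearly linear time we use the algorithm of Dong, Lee and Ye [10].

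### 1.2 Structure of the remainder

Section 2 states the rounding problem and proves the lower bound. Section 3 introduces the linear program and the sampling procedure. Section 4 derives the runtime estimates, and Sect. 5 treats nonlinear problems with state constraints. Section 6 concludes.

### 1.3 Notation

We write $[N]=\{1,\dots,N\}$, and $e_i$ is the $i$-th unit vector. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ refer to the maximum norm. The symbol $C_0$ denotes an absolute constant that may change between statements.

Except in Sect. 4.3, which uses the Turing model, we count operations on real numbers. These include comparisons, rounding, elementary functions and drawing uniform random numbers.

## 2 Rounding on arbitrary grids

### 2.1 The rounding problem

Let $0=t_0<\dots<t_N=T$ be a grid with interval lengths $h_k=t_k-t_{k-1}$ and mesh size $h=\max_k h_k$. A *relaxed control* is a measurable function $\alpha$ from $[0,T]$ to the unit simplex in $\mathbb R^M$, where $M\ge2$. Its mean on the $k$-th interval is $\alpha_k$. A *control* is a word $\omega=(i_1,\dots,i_N)\in[M]^N$, which applies $v_{i_k}$ on the $k$-th interval. Its deviation and cost are

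$$
x_k(\omega)=\sum_{l=1}^k h_l(\alpha_l-e_{i_l}),\qquad
C(\omega)=c^s(i_1)+\sum_{k=2}^N c^k(i_{k-1},i_k)+c^f(i_N).
$$

Unless stated otherwise, all cost coefficients lie in $\{0,\dots,\bar c\}$ for some $\bar c\geq1$.

**Definition 1** Let $\theta>0$. A control is *$\theta$-admissible* if $\|x_k(\omega)\|\le\theta h$ for all $k\in[N]$. The *switching cost aware rounding problem* is

$$
\min\{C(\omega):\omega\text{ is }\theta\text{-admissible}\}.\tag{SCARP}
$$

Each component of the integrated deviation is monotone on each interval, so the bound also holds between grid points. The problem is feasible for $\theta\ge1$ [4, Proposition 6].

**Remark 2** On general grids, the constraints are knapsack constraints, as observed in [5]. Some tolerance is thus needed already for $M=2$ and $\theta=1$. To see this, let $a_1,\dots,a_m$ be positive integers and $h=2\sum_k a_k$. Take intervals of lengths $2a_k$ with $\alpha=(\frac12,\frac12)$. Append three intervals of length $h$ with $\alpha=e_1,e_2,e_2$, on which every choice other than the modes $2,1,1$ has positive cost. For a control of cost zero, the first deviation component passes through $\xi+h$ and $\xi-h$, where $\xi=\sum_k\pm a_k$. Hence the optimal cost is zero if and only if the Partition instance $a_1,\dots,a_m$ is solvable.

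### 2.2 Size of shortest path formulations

**Definition 3** Let $\kappa\ge1$. A *$\kappa$-formulation* of (SCARP) is a DAG with layers $V_0,\dots,V_N$ and $|V_0|=|V_N|=1$. Its arcs join consecutive layers and carry modes, so that each path from $V_0$ to $V_N$ spells a control. We require that every $\theta$-admissible control is spelled by some path, and that every path spells a $\kappa\theta$-admissible control.

The vertices need not have any interpretation as labels. The graph of [4], with a source added and the last layer merged, is a $1$-formulation with $O(N)$ vertices for equidistant grids.

**Theorem 4** *Let $M\ge2$, $\theta\ge1$, $\kappa\ge1$ and $\gamma\in(0,1)$. There is $c>0$ such that, for infinitely many $N$, there exist a grid with $(1-\gamma)h\le h_k\le h$ for all $k$ and a relaxed control for which every $\kappa$-formulation has at least $c\,(N/\log N)^M$ vertices.*

*Proof* We use the cut-and-paste argument for branching programs. For $B\in\mathbb N$ put

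$$
Z=2^B,\qquad \sigma=\frac{\gamma h}{4M},\qquad \delta=\frac{2\sigma}{Z}.
$$

The grid consists of $Z$ blocks. Each block consists of segments $j=1,\dots,M-1$, and each segment consists of pairs $b=0,\dots,B-1$ of intervals with lengths $h$ and $h-2^b\delta$. Thus $N=2(M-1)BZ$. We choose $h$ so that the lengths sum to $T$. Since $2^b\delta\le\sigma$, all lengths lie in $[(1-\gamma)h,h]$. On segment $j$ let $\alpha=(e_j+e_M)/2$.

Consider the controls that use $(j,M)$ or $(M,j)$ on each pair of segment $j$. Such a pair changes the deviation component $x^j$ by $\mp2^{b-1}\delta$, changes $x^M$ by the opposite amount, and changes nothing else. The $Z$ choices on a segment give $Z$ distinct increments of $x^j$ with spacing $\delta$. They lie in $(-\sigma,\sigma)$, and exactly half of them are positive.

Let $\mathcal F$ consist of those controls whose increment on each segment is negative if $x^j\ge0$ at its start, and positive otherwise. Then $|\mathcal F|=(Z/2)^{(M-1)Z}$. For $j<M$ we have $|x^j|\le\sigma$ at the ends of segments and $|x^j|\le2\sigma$ at the ends of pairs. The components sum to zero, so $\|x\|\le2(M-1)\sigma\le h/2$ at the ends of pairs. The first interval of a pair adds at most $h/2$. Hence all controls in $\mathcal F$ are $\theta$-admissible.

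Fix a $\kappa$-formulation and one path for each member of $\mathcal F$. Let $w_l$ be the size of the layer at the end of block $l$. Some subfamily $\mathcal F'$ with $|\mathcal F'|\ge|\mathcal F|/\prod_l w_l$ uses the same vertices in all of these layers. Every concatenation of corresponding blocks of members of $\mathcal F'$ is then spelled by a path, and is therefore $\kappa\theta$-admissible.

Let $\delta\Delta_{l,j}$ be the difference between the largest and the smallest increment that $\mathcal F'$ has on segment $j$ of block $l$. For fixed $j$, concatenate the blocks with the largest increments, and then those with the smallest. Comparing the final values of $x^j$ gives $\delta\sum_l\Delta_{l,j}\le2\kappa\theta h$, that is,

$$
\sum_{l=1}^Z\Delta_{l,j}\le\beta Z\quad\text{with }\beta=4M\kappa\theta/\gamma .
$$

The increments determine the control. By the inequality of arithmetic and geometric means,

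$$
|\mathcal F'|\le\prod_{l,j}(1+\Delta_{l,j})\le(1+\beta)^{(M-1)Z}.
$$

Thus $\prod_l w_l\ge(Z/(2+2\beta))^{(M-1)Z}$, and the same inequality yields $\sum_l w_l\ge Z\,(Z/(2+2\beta))^{M-1}$. The claim follows from $Z\ge N/(2M\log_2N)$. □

**Remark 5** For fixed $M$, the bound is tight up to logarithms. Rounding $M-1$ components of each increment to multiples of $\varepsilon\theta h/(MN)$ gives a $(1+\varepsilon)$-formulation with $O(N(N/\varepsilon)^{M-1})$ vertices. The theorem concerns graphs that, like the one in [4], are built independently of the costs. It makes no statement about cost-dependent pruning.

## 3 Switching cost aware rounding as a spectral flow

### 3.1 Guarded graphs

We first isolate the structure that the method needs.

**Definition 6** A *guarded graph* of dimension $d$ is a finite directed multigraph $(V,A)$ with a source $s$ and a sink $t\ne s$ that has no outgoing arcs. Each arc $a$ carries

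- a *guard* $Q_a\subset[-1,1]^d$, which is a nonempty closed box,
- a *shift* $u_a\in[-1,1]^d$, and
- a cost $c_a\in\{0,\dots,\bar c\}$.

A *walk* is a directed walk $a_1,\dots,a_l$ from $s$ to $t$. Its cost is $\sum_j c_{a_j}$, and its *positions* are $x_0=0$ and $x_j=x_{j-1}+u_{a_j}$. It is *$\tau$-feasible* if $\operatorname{dist}(x_{j-1},Q_{a_j})\le\tau$ for all $j\in[l]$. The least cost of a $\tau$-feasible walk is $\operatorname{opt}(\tau)\in\mathbb N_0\cup\{\infty\}$.

The tolerance $\tau$ affects only the guards. Positions always follow the exact recursion.

To encode (SCARP), take $d=M$ and vertices $s$, $t$ and $(k,i)$ for $k\in[N]$, $i\in[M]$. Join $s$ to each $(1,i)$, each $(k-1,i')$ to each $(k,i)$, and each $(N,i)$ to $t$, with the corresponding coefficients of $C$ as costs. All guards are $[-\frac12,\frac12]^M$. Arcs into $(k,i)$ have the shift $h_k(\alpha_k-e_i)/(2\theta h)$, and arcs into $t$ have shift zero. Arcs whose shift has norm larger than one are deleted.

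**Proposition 7** *The $0$-feasible walks in this graph correspond to the $\theta$-admissible controls, with equal costs. Every $(\varepsilon/2)$-feasible walk yields a $(1+\varepsilon)\theta$-admissible control of equal cost.*

*Proof* The position after $k\le N$ arcs is $x_k(\omega)/(2\theta h)$, and the next arc tests it. A deleted arc cannot connect two points of $[-\frac12,\frac12]^M$. □

We will work on the torus $\mathbb T=(\mathbb R/4\mathbb Z)^d$, with the induced distance $\operatorname{dist}_{\mathbb T}$. This introduces no spurious walks.

**Lemma 8** *Let $\tau\le1/4$. A walk with $\operatorname{dist}_{\mathbb T}(x_{j-1},Q_{a_j})\le\tau$ for all $j$ is $\tau$-feasible.*

*Proof* Suppose that $\|x_{j-1}\|\le2+\tau$, which holds for $j=1$. There is $y\equiv x_{j-1}$ modulo $4\mathbb Z^d$ with $\operatorname{dist}(y,Q_{a_j})\le\tau$. Then $\|y\|\le1+\tau$ and $\|y-x_{j-1}\|\le3+2\tau<4$. Hence $y=x_{j-1}$, and $\|x_j\|\le2+\tau$. The claim follows by induction. □

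### 3.2 Exact shifts on a coarse grid

For the rest of Sect. 3, fix a guarded graph, a length bound $H\in\mathbb N$ and a smoothing radius $r\in(0,1/16]$. Put

$$
K=H\bar c+1,\qquad \eta=\frac1{48HK},\qquad m=\Big\lceil\frac8r\Big\rceil,\qquad \ell=\Big\lceil\log_4\frac{2dm}\eta\Big\rceil .
\tag{3.1}
$$

Let $\nu=\ell(m-1)$ and $n=2\nu+1$. The *label grid* is $\Gamma=\frac4n\mathbb Z^d/4\mathbb Z^d\subset\mathbb T$. It has $W=n^d$ points, and

$$
n=O\big(r^{-1}\log(dK/r)\big).\tag{3.2}
$$

Its resolution thus depends only logarithmically on the length of the walks.

Let $\mathcal T$ be the space of real trigonometric polynomials on $\mathbb T$ of degree at most $\nu$ in each variable. It is invariant under translations. Define

$$
\psi(z)=\left(\frac{\sin(m\pi z/4)}{m\sin(\pi z/4)}\right)^{2\ell},\qquad
\rho(x)=\prod_{i=1}^d\frac{\psi(x_i)}{\int_{-2}^2\psi}.
$$

The function $\psi$ is a multiple of the $\ell$-th power of a Fejér kernel of degree $m-1$. Hence $\rho\in\mathcal T$, and $\rho$ is a probability density.

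The *sampling map* $\mathcal R:\mathcal T\to\mathbb R^\Gamma$ and the *smoothing map* $\mathcal M:\mathbb R^\Gamma\to\mathcal T$ are

$$
(\mathcal R\varphi)(g)=(4/n)^d\varphi(g),\qquad
(\mathcal Mp)(x)=\sum_{g\in\Gamma}p(g)\rho(x-g).
$$

For $u\in\mathbb R^d$, the *shift matrix* $S_u\in\mathbb R^{\Gamma\times\Gamma}$ has the entries

$$
S_u(g,g')=\prod_{i=1}^d\frac1n\sum_{j=-\nu}^{\nu}\cos\frac{\pi j(g_i-g'_i-u_i)}2 .
$$

**Lemma 9** *For all $u\in\mathbb R^d$, $\varphi\in\mathcal T$ and $p\in\mathbb R^\Gamma$,*

$$
S_u\mathcal R\varphi=\mathcal R[\varphi(\cdot-u)],\qquad
\mathcal MS_up=(\mathcal Mp)(\cdot-u),\qquad
\|\mathcal Mp\|_{L^1}\le\|p\|_1 .
$$

*Proof* The quadrature rule $(4/n)^d\sum_{g\in\Gamma}$ is exact for trigonometric polynomials of degree less than $n$ in each variable. In particular, it is exact for products of two elements of $\mathcal T$.

Apply this to the product of $\varphi$ with a translate of the Dirichlet kernel, which reproduces $\mathcal T$. This gives the first identity. It also shows that $\mathcal R$ is injective, and hence bijective because $\dim\mathcal T=W$.

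Applied to the product of $\varphi$ with $\rho(x-\cdot)$, exactness gives $\mathcal M\mathcal R\varphi=\varphi*\rho$. Write $p=\mathcal R\varphi$. Since convolution commutes with translation, the second identity follows from the first. The inequality holds because $\rho$ is a probability density. □

**Lemma 10** *For every $x\in\mathbb R^d$, the vector $b_x:=\mathcal R[\rho(\cdot-x)]$ is a probability vector, and*

$$
\int_{\operatorname{dist}_{\mathbb T}(y,0)>r}\rho(y)\,dy\le\eta,\qquad
\sum_{g:\ \operatorname{dist}_{\mathbb T}(g,x)>r}b_x(g)\le\eta .
$$

*Proof* By exactness of the quadrature rule, $b_x$ is a product of $d$ one-dimensional probability vectors.

We use $2y/\pi\le\sin y\le y$ on $[0,\pi/2]$. For $|z|\le1/m$, the quotient in the definition of $\psi$ is at least $2/\pi\geq1/2$. Hence $\int_{-2}^2\psi\ge(2/m)4^{-\ell}$. For $r\le|z|\le2$, its absolute value is at most $2/(mr)\le1/4$. On this set we obtain

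$$
\psi(z)\Big/\int_{-2}^2\psi\le\frac m2\,4^{-\ell}.
$$

Both the integral and the quadrature sum over this set are therefore at most $2m4^{-\ell}\le\eta/d$. A union bound over the coordinates completes the proof. □

### 3.3 The linear program and its rounding

We assign a vector $p_a\in\mathbb R^\Gamma_{\ge0}$ to each arc and write $|p|=\sum_a\|p_a\|_1$. The sets of arcs entering and leaving a vertex $w$ are $\delta^-(w)$ and $\delta^+(w)$. The symbol $1_{w=s}$ equals one if $w=s$ and zero otherwise.

**Definition 11** (Spectral flow program) The *defect* of $p$ at $w\ne t$ is

$$
D_w(p)=1_{w=s}\,b_0+\sum_{a\in\delta^-(w)}S_{u_a}p_a-\sum_{a\in\delta^+(w)}p_a .
$$

For $\tau\ge0$, let $\chi_a(g)=1$ if $\operatorname{dist}_{\mathbb T}(g,Q_a)>\tau+r$, and $\chi_a(g)=0$ otherwise. The *spectral flow program* is

$$
\min_{p\ge0}\ F_\tau(p):=\sum_{a\in A}\sum_{g\in\Gamma}\big(c_a+2K\eta+K\chi_a(g)\big)p_a(g)+K\sum_{w\ne t}\|D_w(p)\|_1 .
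\tag{SF$_\tau$}
$$

If all shifts lie on the label grid, the matrices $S_{u_a}$ are permutations. The equations $D_w(p)=0$ are then the flow conservation constraints of a graph on $V\times\Gamma$, analogous to the label graph of [4]. For other shifts, $S_{u_a}$ has negative entries and $p$ is not a flow in that graph. The next two propositions show that the program nevertheless determines the optimal cost, up to a change of $4r$ in the tolerance.

**Proposition 12** *If a $\tau$-feasible walk has at most $H$ arcs and cost $c$, then there is $p\ge0$ with zero defects, $|p|\le H$ and $F_\tau(p)\le c+1/16$. If the walk repeats no arc, all entries of $p$ are at most one.*

*Proof* Put $p_a=\sum_{j:\,a_j=a}b_{x_{j-1}}$. Lemma 9 gives $S_{u_{a_j}}b_{x_{j-1}}=b_{x_j}$, so all defects vanish. If $\chi_{a_j}(g)=1$, then $\operatorname{dist}_{\mathbb T}(g,x_{j-1})>r$. By Lemma 10, the $j$-th step contributes at most $c_{a_j}+3K\eta$ to $F_\tau(p)$. Finally, $3HK\eta=1/16$. □

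Conversely, let $p\ge0$ be arbitrary. Define the nonnegative functions $\mu_a=\mathcal Mp_a$ and, for $w\ne t$,

$$
I_w=1_{w=s}\,\mathcal Mb_0+\sum_{a\in\delta^-(w)}\mu_a(\cdot-u_a),\qquad
O_w=\sum_{a\in\delta^+(w)}\mu_a .
$$

They describe the inflow and outflow at $w$ under the exact dynamics. Lemma 9 yields the central estimate

$$
I_w-O_w=\mathcal MD_w(p),\qquad\text{hence}\qquad\|I_w-O_w\|_{L^1}\le\|D_w(p)\|_1 .
\tag{3.3}
$$

**Algorithm 3.1** Sampling a walk from $p$

1. Draw $g\in\Gamma$ according to $b_0$ and, independently, $y\in\mathbb T$ with density $\rho$. Set $w=s$ and $\xi=g+y$.
2. While $w\ne t$, select $a\in\delta^+(w)$ with probability $\mu_a(\xi)/\max\{I_w(\xi),O_w(\xi)\}$, where $0/0:=0$. Abort with the remaining probability. If $a$ is selected, replace $w$ by the head of $a$ and $\xi$ by $\xi+u_a$.
3. Return the sequence of selected arcs.

**Proposition 13** *Let $\tau+4r\le1/4$ and $p\ge0$. Algorithm 3.1 stops almost surely. Let $Y$ be the minimum of $K$ and the cost of the output if the output is a $(\tau+4r)$-feasible walk, and let $Y=K$ otherwise. Then*

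$$
\min\{K,\operatorname{opt}(\tau+4r)\}\le Y,\qquad
\mathbb EY\le F_\tau(p)-K\eta|p|+2K\eta .
$$

*Proof* The first inequality holds by definition.

For $w\ne t$, let $\pi_w^j$ be the density, with respect to $\xi$, of the expected number of visits to $w$ within the first $j$ moves. We claim that $\pi_w^j\le I_w$. This holds for $j=0$, because the initial point has density $\mathcal Mb_0$. If it holds for $j$, then each arc $a$ with tail $w'$ satisfies

$$
\pi_{w'}^j\,\frac{\mu_a}{\max\{I_{w'},O_{w'}\}}\le\mu_a .
$$

Translating by $u_a$, summing over $a\in\delta^-(w)$ and adding the initial density gives $\pi_w^{j+1}\le I_w$.

Consequently, the expected number of traversals of $a$ that start in a measurable set $X\subset\mathbb T$ is at most $\int_X\mu_a$. The expected number of moves is thus at most $|p|$, so the algorithm stops almost surely. The expected cost of the selected arcs is at most $\sum_ac_a\|p_a\|_1$.

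We now bound the probabilities of three bad events.

*Abort.* By (3.3), its probability is at most

$$
\sum_{w\ne t}\int_{\mathbb T} I_w\Big(1-\frac{O_w}{\max\{I_w,O_w\}}\Big)
=\sum_{w\ne t}\int_{\mathbb T}(I_w-O_w)_+\le\sum_{w\ne t}\|D_w(p)\|_1 .
$$

*Some arc $a$ is selected at a point $\xi$ with $\operatorname{dist}_{\mathbb T}(\xi,Q_a)>\tau+2r$.* If $\chi_a(g)=0$, every such point is farther than $r$ from $g$. By Lemma 10, the expected number of these moves is at most $\sum_{a,g}\chi_a(g)p_a(g)+\eta|p|$.

*The initial point $\xi_0$ is farther than $2r$ from the origin.* By Lemma 10, this has probability at most $2\eta$.

If none of the three events occurs, the output is a walk whose positions satisfy $x_j\equiv\xi_j-\xi_0$, where $\xi_j$ is the value of $\xi$ after $j$ moves. Therefore $\operatorname{dist}_{\mathbb T}(x_{j-1},Q_{a_j})\le\tau+4r$ for all $j$. By Lemma 8, the walk is $(\tau+4r)$-feasible.

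Hence $Y$ is at most the cost of the selected arcs plus $K$ times the indicator of the union of the bad events. Taking expectations and comparing with Definition 11 proves the claim. □

The random offset $\xi_0$ is drawn once and carried along unchanged. This is why the tolerance is lost only once, whatever the length of the walk.

## 4 Runtime complexity estimates

### 4.1 Layered graphs

A guarded graph is *layered* with *width* $q$ if $V$ is partitioned into sets $V_0=\{s\},V_1,\dots,V_H=\{t\}$ of size at most $q$ and every arc leads from one layer to the next. We delete all vertices that lie on no walk, and report infeasibility if there is no walk. Thus we may assume that $H\le|A|$ and $|V|\le|A|+1$.

**Theorem 14** *Consider a layered guarded graph of dimension $d$ and width $q$. Let $\varepsilon\in(0,1/4]$ and $\Lambda=\log_2(d|A|\bar c/\varepsilon)$. There is a randomized algorithm that either correctly reports $\operatorname{opt}(0)=\infty$ or returns an $\varepsilon$-feasible walk of cost at most $\operatorname{opt}(0)$. Its answer is always correct, and its expected number of operations is at most*

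$$
|A|\,q^2\,\Lambda^{C_0}\,(C_0\Lambda^2/\varepsilon)^{3d}.
$$

**Outline of the proof of Theorem 14**

We first show that (SF$_\tau$) can be solved in nearly linear time. Proposition 13 controls the cost of a sample only in expectation, so a sample of cost at most $\operatorname{opt}(0)$ might be rare. We therefore solve the program for logarithmically many tolerances and show that one of them succeeds with constant probability.

We use the following result.

**Theorem 15** ([10, Theorem 1.1]) *Consider the linear program $\min\{c^Tz:\mathsf Az=\mathsf b,\ \mathsf l\le z\le\mathsf u\}$ with $n'$ variables, where $\mathsf A$ has full row rank. Call two rows adjacent if some column is nonzero in both, and let a tree decomposition of this graph of width $w'$ be given. Suppose that some solution of $\mathsf Az=\mathsf b$ satisfies $\mathsf l+r'\le z\le\mathsf u-r'$, and put $R=\|\mathsf u-\mathsf l\|_2$. For $\varepsilon'\in(0,1/2]$, a feasible point whose objective value is within $\varepsilon'\|c\|_2R$ of the minimum can be found in expected time $\widetilde O(n'w'^2\log(R/(\varepsilon'r')))$.*

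Here $\widetilde O$ hides polylogarithmic factors. We choose the parameters of Sect. 3.2 with $H$ as above, $K=H\bar c+1$, and

$$
\lambda=\lceil\log_2K\rceil,\qquad r=\frac{\varepsilon}{4(\lambda+1)},\qquad\tau_j=4rj\quad\text{for }j=0,\dots,\lambda+1 .
$$

Then $\tau_{\lambda+1}=\varepsilon$. By (3.2), $n=O(\Lambda^2/\varepsilon)$.

**Lemma 16** *For each $\tau\geq0$, a point $p\ge0$ with $F_\tau(p)\le\operatorname{opt}(\tau)+1/8$ can be computed with $|A|q^2W^3(d\Lambda)^{O(1)}$ operations in expectation.*

*Proof* Introduce variables $z_w^\pm\in\mathbb R^\Gamma$ and the equations $D_w(p)=z_w^+-z_w^-$ for $w\ne t$. Replace $\|D_w(p)\|_1$ in the objective by the sum of the entries of $z_w^++z_w^-$, and restrict all variables to $[0,|A|+3]$. At every feasible point, the new objective is at least $F_\tau(p)$. By Proposition 12, its minimum is at most $\operatorname{opt}(\tau)+1/16$.

There are at most $3|A|W$ variables, and the columns of $z^+$ give full row rank. Every column meets only rows that belong to two consecutive layers. Taking the rows of two consecutive layers as a bag gives a tree decomposition of width less than $2qW$.

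By Lemma 9, $S_u$ preserves constant vectors. Hence for $p\equiv1$, all entries of the defects have absolute value at most $|A|+1$. Choosing $z_w^\pm=1+(D_w(p))_\pm$ shows that $r'=1$ is admissible.

All objective coefficients are at most $3K$, and $\log(|A|W)=O(d\Lambda)$. Theorem 15 with $\varepsilon'=1/(16\|c\|_2R)$ gives the claim. Setting up the matrices $S_{u_a}$ takes $O(d|A|W^2)$ operations. □

**Algorithm 4.1** Cheap walks in layered guarded graphs

1. For $j=0,\dots,\lambda$, compute $p^j$ by Lemma 16 with $\tau=\tau_j$.
2. Set $B=\lfloor F_0(p^0)+1/2\rfloor$. If $B\ge K$, report $\operatorname{opt}(0)=\infty$ and stop.
3. For $j=1,\dots,\lambda$, run Algorithm 3.1 on $p^j$. If some output is an $\varepsilon$-feasible walk of cost at most $B$, return it. Otherwise repeat this step.

*Proof of Theorem 14* If $\operatorname{opt}(0)$ is finite, it is an integer of size at most $H\bar c<K$. Lemma 16 then gives $B\le\operatorname{opt}(0)$. Hence every answer of the algorithm is correct.

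Suppose that $B<K$. Let $Y_j$ be the random variable of Proposition 13 for $p^j$ and $\tau_j$. Since $2K\eta\le1/16$, we have $\mathbb EY_0\le F_0(p^0)+1/16<B+1$. Together with the lower bound on $Y_0$, this implies $\operatorname{opt}(\tau_1)\le B$.

The integers $\Delta_j=B+1-\operatorname{opt}(\tau_j)$ therefore satisfy

$$
1\le\Delta_1\le\dots\le\Delta_{\lambda+1}\le K\le2^\lambda .
$$

Thus $\Delta_{j+1}\le2\Delta_j$ for some $j\in[\lambda]$. For this $j$, the variable $Y_j-\operatorname{opt}(\tau_{j+1})$ is nonnegative. By Proposition 13 and Lemma 16, its mean is at most $\Delta_{j+1}-\Delta_j+3/16$. Markov's inequality gives

$$
\mathbb P(Y_j\ge B+1)\le1-\frac{\Delta_j-3/16}{\Delta_{j+1}}\le\frac{19}{32}.
$$

If $Y_j\le B$, the output is a $\tau_{j+1}$-feasible walk of cost at most $B$. Step 3 is therefore executed fewer than three times in expectation.

One run of Algorithm 3.1 evaluates each $\mu_a$ at most twice. The initial point can be drawn coordinatewise by rejection sampling. Indeed, $\psi\le1=\psi(0)$, and the quadrature rule shows that the mean of $\psi$ is at least $1/n$. The running time is thus dominated by the $\lambda+1$ applications of Lemma 16. Inserting $W=n^d$ and $n=O(\Lambda^2/\varepsilon)$ completes the proof. □

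### 4.2 Runtime for the rounding problem

**Theorem 17** *Consider (SCARP) on an arbitrary grid, with any $\theta>0$ and with cost coefficients in $\{0,\dots,\bar c\}$. Let $\varepsilon\in(0,1/2]$ and $\Lambda=\log_2(NM\bar c/\varepsilon)$. There is a zero-error randomized algorithm that either correctly reports that (SCARP) is infeasible or returns a $(1+\varepsilon)\theta$-admissible control $\omega$ with*

$$
C(\omega)\le\min\{C(\omega'):\omega'\text{ is }\theta\text{-admissible}\}.
$$

*Its expected number of operations is at most $N\,\Lambda^{C_0}(C_0\Lambda^2/\varepsilon)^{3M}$.*

*Proof* The graph of Proposition 7 is layered, with $d=q=M$ and $|A|\le(N+1)M^2$. Apply Theorem 14 with tolerance $\varepsilon/2$, and absorb the powers of $M$ into $C_0^{3M}$. □

**Remark 18** The modeling options of the shortest path approach remain available.

1. Forbidden modes, such as those caused by vanishing constraints, are handled by deleting arcs.
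2. Constraints given by a finite automaton are handled by adding its state to the vertices. The running time grows polynomially in the number of states.
3. Minimizing the deviation under a budget on $C$ is handled by bisection on $\theta$. A run either finds a $(1+\varepsilon)\theta$-admissible control within the budget or shows that no $\theta$-admissible control meets it.

### 4.3 Graphs with cycles

The size of (SF$_\tau$) depends on the length of the walks only through $\log H$. It therefore remains polynomial when walks are exponentially long.

**Theorem 19** *Let $d$ be fixed. Consider a guarded graph with rational data encoded in binary, and a rational $\varepsilon\in(0,1/4]$. There is a deterministic algorithm, polynomial in the input length and $1/\varepsilon$, that either correctly reports $\operatorname{opt}(0)=\infty$ or computes an integer $B$ with*

$$
\operatorname{opt}(\varepsilon)\le B\le\operatorname{opt}(0).
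$$

*Proof* Let $\beta$ be a common denominator of the shifts. Among the cheapest $0$-feasible walks, one with the fewest arcs repeats no pair of a vertex and a position. It thus has at most $H:=|V|(2\beta+1)^d$ arcs. Take this $H$ and $r=\varepsilon/4$ in (3.1). By (3.2), $W$ is polynomial in the input length and $1/\varepsilon$.

Replace $b_0$ and the matrices $S_{u_a}$ by rational approximations with error at most $\eta$ in the $1$-norm and in the induced operator norm, respectively. Polynomially many digits suffice, and they can be computed in polynomial time. The resulting objective $\widetilde F$ satisfies

$$
|\widetilde F(p)-F_0(p)|\le K\eta(|p|+1).
$$

Compute a minimizer $p\geq0$ of $\widetilde F$ by a polynomial algorithm for linear programming, and put $B=\lfloor\widetilde F(p)+1/2\rfloor$.

If $\operatorname{opt}(0)$ is finite, Proposition 12 gives

$$
\widetilde F(p)\le\operatorname{opt}(0)+1/16+2HK\eta<\operatorname{opt}(0)+1/8 .
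$$

Hence $B\le\operatorname{opt}(0)<K$, and it is correct to report $\operatorname{opt}(0)=\infty$ if $B\ge K$.

If $B<K$, Proposition 13 gives $\mathbb EY\le\widetilde F(p)+3K\eta<B+1$. This implies $\operatorname{opt}(\varepsilon)\le B$. □

A *vector addition system with states* is a directed graph whose arcs add vectors from $\mathbb Z^d$ to $d$ counters. Bounded reachability asks whether one configuration $(w_0,z_0)$ leads to another $(w_1,z_1)$ while the counters stay in $[0,b]^d$. Here $b\geq1$ and $z_0,z_1\in[0,b]^d$. With binary encoding, this problem is PSPACE-complete already for $d=1$ [11].

**Corollary 20** *Let $d$ be fixed and $\varepsilon\in(0,1/4]$. The following two cases can be distinguished in time polynomial in the binary input length and $1/\varepsilon$.*

1. *There is a run from $(w_0,z_0)$ to $(w_1,z_1)$ with counters in $[0,b]^d$.*
2. *No run from $(w_0,z_0)$ with counters in $[-\varepsilon b,(1+\varepsilon)b]^d$ ends in $w_1$ with counters within distance $\varepsilon b$ of $z_1$.*

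*Proof* Delete all updates of norm larger than $b$, divide the others by $b$, and give each arc the guard $[0,1]^d$. Add an arc from $s$ to $w_0$ with guard $\{0\}$ and shift $z_0/b$. Add an arc from $w_1$ to $t$ with guard $\{z_1/b\}$ and shift zero. Let all costs be zero. Then $\operatorname{opt}(0)=0$ in the first case and $\operatorname{opt}(\varepsilon)=\infty$ in the second, and Theorem 19 applies. □

## 5 Nonlinear problems with state constraints

The problem (SCARP) sees the dynamics only through the control deviation and does not see $J$ at all. We now optimize $J+C$ directly. Let $\Phi_{k,i}$ map the state at $t_{k-1}$ to the state at $t_k$ under mode $i$. A control $\omega$ then produces the states $y_k=\Phi_{k,i_k}(y_{k-1})$.

**Assumption 21**

1. Each $f(\cdot,v_i)$ is Lipschitz continuous with constant $L$.
2. The objective is $J(\omega)=\sum_{k=1}^NJ_k(y_{k-1},i_k)$, where each $J_k(\cdot,i)$ is Lipschitz continuous with constant $L_k$. We put $L_J=\sum_kL_k$.
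3. The state constraints are $y_k\in Y_k$ for $k=0,\dots,N$. The sets $Y_k\subset\bar y_k+[-\varrho,\varrho]^{n_Y}$ are closed and nonempty, $\varrho>0$, and $\bar y_0=y_0$.
4. The coefficients of $C$ are real. They and the values $J_k(y,i)$ for $\|y-\bar y_{k-1}\|\le2\varrho$ have absolute value at most $\bar c$.
5. Evaluating $\Phi_{k,i}$, $J_k$ or $\operatorname{dist}(\cdot,Y_k)$ counts as one operation.

A Bolza objective with Lipschitz data has this form, with $L_J$ bounded independently of the grid. Let $\mathrm{OPT}$ be the least value of $J+C$ among the controls that satisfy the state constraints.

**Theorem 22** *Let Assumption 21 hold, and let $\varepsilon\in(0,1]$ and $\gamma>0$. Put $E=e^{LT}$ and $\Lambda=n_Y\log_2(NME(2+\bar c/\gamma)/\varepsilon)$. There is a zero-error randomized algorithm that either correctly reports infeasibility or returns a control $\omega$ with*

$$
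\operatorname{dist}(y_k,Y_k)\le\varepsilon\varrho\ \text{ for all }k,\qquad
J(\omega)+C(\omega)\le\mathrm{OPT}+\varepsilon\varrho L_J+\gamma .
$$

*Its expected number of operations is at most $NM^4\Lambda^{C_0}(C_0E\Lambda^2/\varepsilon)^{4n_Y}$.*

*Proof* The idea is to freeze the increment of the state, and not the state itself, at a nearby lattice point. By Grönwall's inequality, the increment $G_{k,i}(y)=\Phi_{k,i}(y)-y$ is Lipschitz continuous with constant $e^{Lh_k}-1$.

For a control $\omega$ and points $z_0,z_1,\dots$, define $\xi_0=y_0$ and $\xi_k=\xi_{k-1}+G_{k,i_k}(z_{k-1})$. We claim that

$$
\|\xi_l-z_l\|\le\beta\ \text{ for all }l\le k\quad\Longrightarrow\quad\|y_k-z_k\|\le E\beta .
\tag{5.1}
$$

Indeed, for $1\le l\le k$,

$$
\|y_l-\xi_l\|+\beta\le e^{Lh_l}\big(\|y_{l-1}-\xi_{l-1}\|+\beta\big).
$$

Hence $\|y_k-\xi_k\|+\beta\le E\beta$, which proves (5.1).

Put $\zeta=\varepsilon\varrho/(3E)$ and

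$$
Z_k=\{z\in\zeta\mathbb Z^{n_Y}:\operatorname{dist}(z,Y_k)\le E\zeta\}.
$$

These sets have at most $(9E/\varepsilon)^{n_Y}$ elements and can be enumerated.

Take the vertices $s$, $t$ and $(k,i)$ as in Sect. 3.1. For each $z\in Z_{k-1}$, join every vertex of layer $k-1$ to $(k,i)$ by an arc with guard and shift

$$
\frac{z-\bar y_{k-1}+[-\zeta,\zeta]^{n_Y}}{4\varrho},\qquad
\frac{G_{k,i}(z)-\bar y_k+\bar y_{k-1}}{4\varrho}.
$$

Its cost is $J_k(z,i)$ plus the corresponding coefficient of $C$. For each $z\in Z_N$, join $(N,i)$ to $t$ by an arc with the analogous guard, shift zero and cost $c^f(i)$. All guards lie in $[-\frac12,\frac12]^{n_Y}$. We may therefore delete the arcs whose shift has norm larger than one without losing a $0$-feasible walk.

A walk specifies a control and points $z_0,\dots,z_N$. Its position after $k\le N$ arcs is $(\xi_k-\bar y_k)/(4\varrho)$.

Suppose that $\omega^*$ is optimal. Choose $z_k$ inductively as a lattice point nearest to $\xi_k$. By (5.1) with $\beta=\zeta$, we have $z_k\in Z_k$. This gives a $0$-feasible walk of cost at most $\mathrm{OPT}+E\zeta L_J$.

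Conversely, consider a walk that is feasible with tolerance $\zeta/(4\varrho)=\varepsilon/(12E)$. It satisfies $\|\xi_k-z_k\|\le2\zeta$, so (5.1) gives $\|y_k-z_k\|\le2E\zeta$. Hence $\operatorname{dist}(y_k,Y_k)\le3E\zeta=\varepsilon\varrho$. Moreover, $J+C$ exceeds the cost of the walk by at most $2E\zeta L_J$.

Every walk has $N+1$ arcs. We add $2\bar c$ to each arc cost and round down to a multiple of $\gamma/(N+1)$. After scaling, the costs are nonnegative integers, and comparisons between walks change by at most $\gamma$. Theorem 14 with $d=n_Y$, $q=M$, $|A|\le(N+1)M^2(9E/\varepsilon)^{n_Y}$ and tolerance $\varepsilon/(12E)$ completes the proof. □

The radius $\varrho$ does not enter the running time. The tube may therefore shrink with the mesh, which allows a comparison with all roundings at once.

**Corollary 23** *Let $\bar y$ be the trajectory of a relaxed control $\alpha$, let $\bar y_k=\bar y(t_k)$, and let $\bar f>0$ bound all values $\|f(\bar y(t),v_i)\|$. Put*

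$$
\varrho=\theta h\,M\bar f\,(1+LT)e^{LT},\qquad Y_k=X_k\cap\big(\bar y_k+[-\varrho,\varrho]^{n_Y}\big)
$$

*for given closed sets $X_k$, and let Assumption 21 hold. If some $\theta$-admissible control satisfies the constraints $y_k\in X_k$, then the algorithm of Theorem 22 returns a control $\omega$. It violates these constraints by at most $\varepsilon\varrho$, and*

$$
J(\omega)+C(\omega)\le J(\omega')+C(\omega')+\varepsilon\varrho L_J+\gamma
$$

*holds for every $\theta$-admissible control $\omega'$ that satisfies them.*

*Proof* It suffices to show that the trajectory $y$ of a $\theta$-admissible control stays within distance $\varrho$ of $\bar y$. This is the standard estimate of [17]. Write $f_i=f(\cdot,v_i)$, and let $\omega'_i$ be the indicator function of mode $i$. Then

$$
y(t)-\bar y(t)=\int_0^t\sum_i\omega'_i\big(f_i(y)-f_i(\bar y)\big)+\int_0^t\sum_i(\omega'_i-\alpha_i)f_i(\bar y).
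$$

Each $f_i\circ\bar y$ is Lipschitz continuous with constant $L\bar f$. Integration by parts bounds the second term by $\theta hM\bar f(1+LT)$, and Grönwall's inequality gives the claim. □

## 6 Conclusion

For a fixed number of modes, shortest path formulations of switching cost aware rounding grow from linear size to almost $N^M$ under arbitrarily small perturbations of an equidistant grid. The spectral flow program has nearly linear size on every grid. It yields controls of at most the optimal cost at the price of a factor $1+\varepsilon$ in the deviation bound. In fixed dimension, the same program treats the nonlinear, state-constrained problem in a tube and handles walks of exponential length, in both cases up to a relative tolerance.

These are complexity results, and we report no numerical experiments. The logarithmic factors are large, and on equidistant grids with small $\theta$ the exact algorithm of [4] remains preferable. It is open whether the algorithm of Theorem 14 can be made deterministic in nearly linear time, and whether the logarithms in the resolution of the label grid can be removed.
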